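# Learning Multiobjective Programs Through Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of decision makers share $p$ unknown objectives and weigh them in different, hidden ways. We ask whether an organization that meets each of them once can learn to serve them well. The objectives are linear in $d$ known features. The feasible sets are known, and both they and the weights change adversarially. In each of $T$ rounds, the learner offers at most $K$ lotteries over decisions and sees a logit or exact choice among them. Plain decisions suffice for linear objectives on convex sets. The learner pays the gap between the best entry and the decision maker's optimum.

For fixed $p\ge2$, under a nondegeneracy bound that enters logarithmically, we give an algorithm with expected regret $O(TK^{-2/(p-1)})+\tilde O(\mathrm{poly}(d)\,T^{3/4})$. The loss need not be convex in the parameters. For linear and convex quadratic objectives on convex sets, the algorithm takes polynomially many arithmetic operations and convex optimization calls. Neither exponent can be improved in a bound that is polynomial in $d$ and covers noisy choices.

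We also consider the usual feedback of inverse optimization, in which the learner sees the decision maker's optimum instead. Learning is then still possible with unlimited computation. Under the Learning With Errors assumption it is impossible in polynomial time, already for two linear objectives and exact decisions.

## 1 Introduction

We study how to learn a multiobjective decision making problem well enough to act on it. In round $t$, a new decision maker faces

$$
\begin{array}{ll}
\min\limits_{x} & \{f_{t,1}(x,\theta),\ldots,f_{t,p}(x,\theta)\}\\
\text{s.t.} & x\in X_t .
\end{array}
$$

The parameter $\theta$ is common to the population, and each decision maker resolves the tradeoff with her own weight vector $w_t$. The learner observes neither.

Dong, Wang and Zeng (2023) introduced online learning for this inverse multiobjective optimization problem (IMOP). They measure the squared distance from an observed decision to the estimated efficient set, which they discretize by $K$ points. Their $O(\sqrt T)$ regret bound holds for an idealized update and strongly convex objectives. It also needs an assumption on the efficient sets that serves to make the loss convex in $\theta$. The implemented updates solve mixed integer programs. They close by asking how far these conditions can be relaxed, and by pointing to contextual bandits.

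The purpose behind IMOP is to design services for a heterogeneous population. In the portfolio example of Dong et al., an analyst presents a frontier and an investor selects from it. We take this interaction as the learning protocol. The learner presents $K$ options, is judged by their value to the next decision maker, and sees only which one she takes. We determine the best possible regret exponents and attain them efficiently for any fixed number of objectives.

### 1.1 Related work

Online inverse optimization with one objective goes back to Bärmann et al. (2017) and Dong, Chen and Zeng (2018). For a linear objective, Gollapudi et al. (2021) obtained regret $O(d\log T)$ and introduced variants in which the learner recommends a list. Cai et al. (2026) reached $O(d)$ efficiently. The optimal order is $\sqrt d$ (Sakaue, 2026), and it is attainable in polynomial time (Gupta et al., 2026). These results concern a single utility shared by all rounds. Theorem 4.2 shows that, under a standard cryptographic assumption, their tractability does not extend to two objectives with hidden weights.

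For several objectives, Dong and Zeng (2018) study batch estimation with hidden weights, and Gebken and Peitz (2019) give a linear method for observed weights. Kallus and Udell (2016) estimate low-rank logit models when the type of each customer is observed. That three alternatives reveal heterogeneity which pairwise comparisons hide was shown by Chidambaram et al. (2025) and Cherapanamjeri et al. (2025). Our probes use the same principle. For known objectives, a good menu is a regret-minimizing set (Nanongkai et al., 2010) and can be obtained from an $\varepsilon$-kernel (Agarwal et al., 2004; 2017).

Our algorithm tracks a subspace seen through changing linear maps, a problem considered by Balzano et al. (2010). Fitting one subspace to such data includes low-rank matrix completion, which is NP-hard at rank three (Peeters, 1996). Like Hazan et al. (2015), we avoid completion by lifting to a larger space. The degree of their lift grows with the accuracy and with a condition number, whereas ours has degree $p$. We use Plücker coordinates, which Tsakiris (2023) applied to the theory of completion. We also borrow density matrices from online PCA (Warmuth and Kuzmin, 2008) and the log-determinant potential from bandit PCA (Kotłowski and Neu, 2019).

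### 1.2 Our contributions

1. **An algorithm (Theorem 3.1).** For objectives that are linear in known features, menus of lotteries achieve regret $O(TK^{-2/(p-1)})+\tilde O(T^{3/4})$ for fixed $p$, with polynomial dependence on $d$. Weights, feasible sets and logit precisions may all be adversarial, subject to the mild Assumption 3.2. The computation is polynomial given the oracles of Assumption 3.1.
2. **Matching exponents (Theorem 4.1).** The first term is necessary even when $\theta$ is known. The second is necessary for noisy choices once $d$ is at least logarithmic in $K$.
3. **A computational separation (Proposition 4.1 and Theorem 4.2).** On changing feasible sets, exact optimal decisions contain enough information to learn good menus. Under the Learning With Errors assumption, no polynomial-time learner can extract it, even for $p=2$.

To our knowledge, Theorem 3.1 is the first guarantee for online IMOP in terms of the decision makers' own costs. Our loss and feedback differ from those of Dong et al. (2023), so the two rates in $T$ are not directly comparable. We do not learn constraints.

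## 2 Problem setting

### 2.1 Decision making problem with multiple objectives

Let $d\ge p\ge2$. In round $t$ the learner is given a compact set $X_t\subset\mathbb R^n$ and a continuous feature map $\phi_t:X_t\to\mathbb R^d$. The objectives are

$$
f_{t,l}(x,\theta)=\theta_l^\top\phi_t(x),\qquad l\in[p],
$$

where $\theta=[\theta_1,\ldots,\theta_p]\in\mathbb R^{d\times p}$ is fixed and unknown. This covers multiobjective linear programs, and quadratic programs in which all objective coefficients are unknown.

Write $\mathscr W_p$ for the probability simplex. The decision maker has a weight $w_t\in\mathscr W_p$ and the cost

$$
u_t(x)=(\theta w_t)^\top\phi_t(x).
$$

Unmarked norms are Euclidean or operator norms. The positive constants $C_p,c_p$ depend only on $p$ and may change between lines.

**Assumption 2.1.** The columns of $\theta$ lie in a known convex compact subset $\Theta$ of the unit ball. Each $\phi_t(X_t)$ has diameter at most $1$.

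This fixes the scale: the range $\rho_t=\max_{X_t}u_t-\min_{X_t}u_t$ is at most $1$.

### 2.2 Inverse multiobjective optimization with menus

A *lottery* is a finitely supported distribution on $X_t$, and decision makers evaluate it by its expected cost. We write $(1-\delta)x\oplus\delta\pi$ for the lottery that gives $x$ with probability $1-\delta$ and otherwise draws from $\pi$. If $X_t$ is convex and $\phi_t$ is linear, every lottery can be replaced by its mean, which is an ordinary decision.

Round $t$ proceeds as follows.

1. An adversary who knows the past picks $X_t$, $\phi_t$, $w_t$ and a precision $\beta_t\in[1,\infty]$. Only $X_t$ and $\phi_t$ are revealed.
2. The learner offers a *menu* $M_t$, that is, a list of at most $K$ lotteries.
3. The decision maker selects the entry $\pi$ with probability proportional to $\exp(-\beta_tu_t(\pi))$. The learner sees which entry was selected.

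A finite $\beta_t$ models bounded rationality. When $\beta_t=\infty$, she selects uniformly among the best entries. The regret is

$$
R_T=\sum_{t=1}^T\Big(\min_{\pi\in M_t}u_t(\pi)-\min_{x\in X_t}u_t(x)\Big).
$$

**Remark 2.1.** (i) The benchmark gives every decision maker her own optimum. (ii) In expectation, the selected entry costs at most $(\ln K)/\beta_t$ more than the best entry. (iii) Suppose $u_t$ is $\mu$-strongly convex on a convex $X_t$. Then the squared distance from her optimum to the mean of the best entry is at most $2/\mu$ times the regret of the round. Thus $R_T$ also controls a $K$-point distance loss of the kind used by Dong et al. (2023).

## 3 Online learning for IMOP

We first specify how the learner accesses the decision making problem.

**Assumption 3.1.**

(a) In each round the learner has *reference decisions* $x_{t,0},\ldots,x_{t,d}\in X_t$. Let $A_t\in\mathbb R^{d\times d}$ have rows $(\phi_t(x_{t,i})-\phi_t(x_{t,0}))^\top$. For a known $\kappa\ge1$, every $x\in X_t$ satisfies

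$$
\phi_t(x)-\phi_t(x_{t,0})=A_t^\top a_t(x)\quad\text{with}\quad\|a_t(x)\|\le\kappa .
$$

We take $a_t(x)$ to be the solution of least norm.

(b) The learner can evaluate $\phi_t$. It has an oracle that minimizes $c^\top\phi_t$ over $X_t$ for a given $c\in\Theta$, and one that minimizes $\|A_tc-g\|$ over $c\in\Theta$ for a given $g$.

This assumption concerns computation only, because reference decisions with $\kappa=\sqrt d$ always exist. For linear and convex quadratic objectives on convex sets, they can be found efficiently with $\kappa=O(d)$, and both oracles are convex programs. See Appendix A.3.

Put $b_t=A_t\theta w_t$. Then

$$
u_t(x)-u_t(x_{t,0})=b_t^\top a_t(x),\qquad \|A_t\|\le\sqrt d,\qquad \|b_t\|\le\sqrt d,\qquad \rho_t\le2\kappa\|b_t\|. \tag{1}
$$

The vector $b_t$ lies in the column space of $A_t\theta$. Our algorithm predicts a $p$-dimensional subspace $V_t$ near $b_t$, and builds a menu that serves every admissible cost near $V_t$.

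### 3.1 Online updates

Set

$$
N=\binom{d+p}{p},\qquad \lambda=\frac1{2\kappa L\sqrt T},\qquad \ell=\ln\!\big(1+T(2d/\lambda^2)^p\big),\qquad \eta=\min\Big\{\frac12,\sqrt{\frac{N\ell}{T}}\Big\},
$$

where $L\ge1$ comes from Assumption 3.2 below. Let $J=\lceil\log_2T\rceil+1$ and $\delta_0=2^{1-J}\le1/T$.

**Prediction.** The state is a positive definite matrix $H_t$ acting on the exterior power $\bigwedge^p\mathbb R^{d+p}\cong\mathbb R^N$. Appendix A.1 recalls the facts we need about this space. Let $\Psi_t$ be the matrix of $p\times p$ minors of $\operatorname{diag}(A_t,\lambda I_p)$. For $v\in\mathbb R^d$, let $\Lambda_v$ be the linear map $\xi\mapsto(v,0)\wedge\xi$. Define

$$
D_t=\operatorname{tr}(\Psi_tH_t^{-1}\Psi_t^\top),\qquad P_t=\frac{\Psi_tH_t^{-1}\Psi_t^\top}{D_t},\qquad (\Gamma_t)_{ij}=\mathbf 1\{i=j\}-\operatorname{tr}(\Lambda_{e_i}^\top\Lambda_{e_j}P_t). \tag{2}
$$

Here $D_t>0$ because $\Psi_t\ne0$, and $\Gamma_t$ is a symmetric $d\times d$ matrix. The prediction $V_t$ is the span of its $p$ leading eigenvectors.

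**Probes.** For $\|z\|\le1$, let $\pi_t(z)$ give probability $(1+z_i)/(2d)$ to $x_{t,i}$ for $i\in[d]$, and the remaining probability to $x_{t,0}$. Then

$$
u_t(\pi_t(z))=u_t(\pi_t(0))+\frac{b_t^\top z}{2d}. \tag{3}
$$

The menu consists of three versions of a base set. One is almost unchanged and protects the regret. The other two are mixed with random probes.

> **Algorithm 1: Online learning with menus**
>
> Initialize $H_1=I_N$. For $t=1,\ldots,T$:
>
> 1. Compute $V_t$ from (2), and a base set $B_t\subset X_t$ by Algorithm 2.
> 2. Independently draw $z,z'$ uniformly from the unit sphere of $\mathbb R^d$, and $\delta$ uniformly from the $J$ values $\delta_0,2\delta_0,4\delta_0,\ldots,1$.
> 3. For each $x\in B_t$, offer the three entries
> $$(1-\delta_0)x\oplus\delta_0\pi_t(0),\qquad(1-\delta)x\oplus\delta\pi_t(z),\qquad(1-\delta)x\oplus\delta\pi_t(z').$$
> 4. Let $\iota_t=1$ if an entry of the first kind is selected, and $\iota_t=0$ otherwise.
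> 5. Set $G_t=\frac{\iota_t}{2}(\Lambda_z^\top\Lambda_{z'}+\Lambda_{z'}^\top\Lambda_z)$ and update
> $$H_{t+1}=H_t+\frac{\eta}{D_t}\,\Psi_t^\top G_t\Psi_t .$$

The update is explicit and uses one bit of feedback.

**Base set.** We use the following theorem of Agarwal et al. (2004); see also Chan (2006). There is a constant $k_p\ge1$ such that, for $\varepsilon\in(0,1)$, every finite set $Y\subset\mathbb R^p$ has a subset $Y'$ of size at most $k_p\varepsilon^{-(p-1)/2}$ with

$$
\min_{y\in Y'}v^\top y-\min_{y\in Y}v^\top y\le\varepsilon\Big(\max_{y\in Y}v^\top y-\min_{y\in Y}v^\top y\Big)\quad\text{for all }v. \tag{4}
$$

Such an *$\varepsilon$-kernel* can be computed in $C_p(|Y|+\varepsilon^{-O(p)})$ operations.

> **Algorithm 2: Base set**
>
> Let $\varepsilon=\min\{1,(k_p/\lfloor K/3\rfloor)^{2/(p-1)}\}$. If $\varepsilon=1$, return $\{x_{t,0}\}$. Otherwise:
>
> 1. Take a grid $\mathcal G\subset V_t$ of at most $C_p(\kappa\sqrt d/\varepsilon)^p$ points that comes within $\varepsilon/\kappa$ of every $v\in V_t$ with $\|v\|\le\sqrt d$.
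> 2. For each $g\in\mathcal G$, compute $c_g\in\arg\min_{c\in\Theta}\|A_tc-g\|$ and $x_g\in\arg\min_{x\in X_t}c_g^\top\phi_t(x)$.
> 3. Project the vectors $a_t(x_g)$ onto $V_t$ and compute an $\varepsilon$-kernel of the projections. Return one $x_g$ for each kernel point.

By construction $|B_t|\le K/3$, so the menu has at most $K$ entries.

### 3.2 Analysis of convergence

**Assumption 3.2.** For a known $L\ge1$, every round has $\beta_t\le L$ or $\rho_t\ge1/L$.

This excludes only decision makers who are nearly indifferent among all decisions and yet choose with nearly infinite precision. The regret depends on $L$ only through $\ln L$.

Let $\mathbb E_t$ denote expectation conditional on everything determined before Step 2 of round $t$, including $w_t$ and $\beta_t$.

**Lemma 3.1.** Under Assumptions 2.1, 3.1 and 3.2,

$$
\mathbb E_t[\iota_t\,zz'^\top]=\alpha_t\,b_tb_t^\top\qquad\text{for some }\alpha_t\text{ with}\qquad \underline\alpha:=\frac{c_0}{16d^4J}\le\alpha_t\le4\kappa^2L^2 ,
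$$

where $c_0\in(0,1)$ is an absolute constant.

Symmetry gives the rank-one form. The coefficient is nonnegative at every scale $\delta$, because the probability of declining both probes is supermodular in their costs. One of the $J$ scales suits the unknown $\beta_t$, which gives the lower bound.

**Lemma 3.2.** Under the same assumptions, every $H_t$ is positive definite. If $T\ge4N\ell$, then

$$
\sum_{t=1}^T\mathbb E\,\operatorname{dist}(b_t,V_t)^2\le\frac{2(p+1)}{\underline\alpha}\sqrt{N\ell T}.
$$

This is the central step. A vector lies in the span of $p$ independent vectors exactly when its wedge with their exterior product vanishes. That condition is linear in the exterior product and does not mention the weights. Prediction errors force $\ln\det H_t$ to grow, while the exterior product of the true objectives keeps it bounded. Dividing the update by $D_t$ removes any dependence on the conditioning of $A_t\theta$.

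**Lemma 3.3.** Under Assumptions 2.1 and 3.1,

$$
\min_{x\in B_t}u_t(x)-\min_{x\in X_t}u_t(x)\le5\varepsilon+8\kappa\operatorname{dist}(b_t,V_t).
$$

**Theorem 3.1.** Suppose Assumptions 2.1, 3.1 and 3.2 hold, $K\ge3$ and $T\ge2$. Then Algorithm 1 satisfies

$$
\mathbb E R_T\le C_p\Big(TK^{-2/(p-1)}+\kappa\,d^{\,2+p/4}\big(T\ln(d\kappa LT)\big)^{3/4}\Big).
$$

Besides drawing the probes, each round takes one $d\times d$ eigendecomposition and at most $C_p(d\kappa)^{O(p)}K^{O(1)}$ oracle calls and real arithmetic operations.

The limiting loss per decision maker thus depends on the number of objectives, and not on the number of features or variables.

**Remark 3.1.** The algorithm also learns the objectives in a predictive sense. Let $v_1,\ldots,v_p$ span $V_t$. The $p$ functions $x\mapsto v_l^\top a_t(x)$ are computed before the decision maker acts. By (1), some linear combination of them, plus a constant, is uniformly within $\kappa\operatorname{dist}(b_t,V_t)$ of her cost. By Lemma 3.2, the expected average of this error is $\tilde O(T^{-1/4})$. We do not claim to identify $\theta$ itself.

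**Remark 3.2.** Suppose that in at most $Q$ rounds the selection is arbitrary, and that each such round is designated before its probes are drawn. The bound of Theorem 3.1 then increases by at most $C_p\kappa d^{2+p/2}\sqrt{QT\ln T}$. The algorithm does not need to know $Q$.

## 4 Limits of online learning for IMOP

### 4.1 Learning from choices

**Theorem 4.1.** Let $X_t$ be the ball of radius $1/2$ about the origin of $\mathbb R^d$. Let $\phi_t(x)=x$ and $\beta_t=1$, and let $\Theta$ be the unit ball. Our assumptions then hold with $\kappa=L=1$. For every learner, whatever its running time:

(a) there is an instance with $\mathbb ER_T\ge c_pTK^{-2/(p-1)}$, even if $\theta$ is revealed;

(b) if $d\ge8\ln(8K)$, there is an instance with $\mathbb ER_T\ge T^{3/4}/16$.

Suppose a learner guarantees regret $\mathrm{poly}(d)(TK^{-\gamma}+T^\nu)$ on these instances, with $\gamma>0$ and $\nu<1$. Letting $T\to\infty$ in (a) gives $\gamma\le2/(p-1)$. Taking $K=\lceil T^{1/\gamma}\rceil$ and $d=O(\ln T)$ in (b) gives $\nu\ge3/4$. In this sense both exponents of Theorem 3.1 are optimal. The exponent $3/4$ arises because opposite preferences cancel to first order in the observed choices.

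### 4.2 Learning from optimal decisions

In the *observed-optimum model*, the menus and the regret are as before, but the feedback changes. The adversary fixes some $y_t\in\arg\min_{X_t}u_t$ at the start of the round. After offering its menu, the learner sees $y_t$ and no selection. This is the customary feedback in inverse optimization, here without noise.

**Proposition 4.1.** Under Assumption 2.1, a learner with unlimited computation achieves

$$
\mathbb ER_T\le C_p\big(TK^{-1/p}+d\ln(3K)\big)
$$

in the observed-optimum model.

The proof combines multiplicative weights with the stable lotteries of Cheng et al. (2019). To rule out efficient learners, we use the following assumption.

**Assumption 4.1 (Learning With Errors).** There are a polynomially bounded, efficiently computable modulus $q=q(m)\ge2$ and distributions $\chi_m$ on the integers in $[-q/16,q/16]$ with the following property. Let $s$ be uniform in $\mathbb Z_q^m$. No randomized polynomial-time algorithm distinguishes, with nonnegligible advantage, polynomially many samples

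$$
(r,\ r^\top s+e\bmod q),\qquad r\text{ uniform in }\mathbb Z_q^m,\quad e\sim\chi_m,
$$

from uniform elements of $\mathbb Z_q^{m+1}$.

This is the decisional assumption of Regev (2009), with the negligible tail of the Gaussian error removed.

**Theorem 4.2.** Under Assumption 4.1 there is a constant $a$ for which the following holds. Let $K=K(d)$ and $T=T(d)$ be any polynomials with positive integer values. Consider any randomized polynomial-time learner in the observed-optimum model. For infinitely many $d$, there is an instance satisfying Assumption 2.1 on which

$$
\mathbb ER_T\ge T/d^{\,a}.
$$

The instance has $p=2$ and $\phi_t(x)=x$. Each $X_t$ is the convex hull of $4K$ listed points, each $y_t$ is the unique optimum, and $\rho_t\ge d^{-a}$.

The constant $a$ does not depend on $K$ or $T$. Hence no polynomial-time learner guarantees $\mathrm{poly}(d)(TK^{-\gamma}+T^{1-\gamma})$ in this model, for any $\gamma>0$. On the same instances, with exact choices from its menus, Algorithm 1 has regret $O(T/K^2)+\tilde O(\mathrm{poly}(d)T^{3/4})$.

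The proof hides the optimum among ciphertexts. Expressing decryption through quadratic polynomials is an idea of Klivans and Sherstov (2009); see also Tiegel (2024). Here the hidden weight selects the relevant polynomial, so two objectives suffice.

## 5 Conclusion and future work

For a fixed number of linearly parametrized objectives, an organization can efficiently learn menus whose limiting loss has the best worst-case order. One choice per decision maker is enough. Under the Learning With Errors assumption, the same goal is intractable if the organization only watches decision makers optimize.

Three questions remain. Our $T^{3/4}$ lower bound uses noisy choices, so exact choices may allow a smaller exponent. For nonlinear objectives we use lotteries, and we do not know whether they are necessary. Finally, it is open whether the factor $d^{O(p)}$ in the running time can be replaced by $C_p\,\mathrm{poly}(d)$.

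## A Appendix

### A.1 Omitted mathematical reformulations

The space $\bigwedge^j\mathbb R^{d+p}$ has an orthonormal basis indexed by the $j$-element subsets of $[d+p]$. The product $v_1\wedge\cdots\wedge v_j$ is the vector of $j\times j$ minors of $[v_1,\ldots,v_j]$. We use four standard facts.

- **(F1)** If $\Psi$ is the matrix of $p\times p$ minors of $A$, then $\Psi(v_1\wedge\cdots\wedge v_p)=Av_1\wedge\cdots\wedge Av_p$ and $\|\Psi\|\le\|A\|^p$.
- **(F2)** The product $v\wedge\xi$ of a vector $v$ with any $\xi$ is bilinear, and $\|v\wedge\xi\|\le\|v\|\|\xi\|$.
- **(F3)** If $v\in\operatorname{span}(v_1,\ldots,v_p)$, then $v\wedge v_1\wedge\cdots\wedge v_p=0$.
- **(F4)** The matrix $I-\Lambda_{e_i}^\top\Lambda_{e_i}$ is diagonal. Its entry is $1$ at subsets containing $i$, and $0$ elsewhere.

These facts turn the lifted state into a bound on the prediction error. The matrix $P_t$ is positive semidefinite with trace $1$, and

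$$
v^\top(I-\Gamma_t)v=\operatorname{tr}(\Lambda_v^\top\Lambda_vP_t)\in[0,\|v\|^2]
$$

by (F2). Hence $0\preceq\Gamma_t\preceq I$. Each subset has $p$ elements, so (F4) gives $\operatorname{tr}\Gamma_t\le p$. Every eigenvalue after the first $p$ is therefore at most $p/(p+1)$. Consequently

$$
\operatorname{tr}(\Lambda_v^\top\Lambda_vP_t)\ge\frac{\operatorname{dist}(v,V_t)^2}{p+1}\qquad\text{for all }v\in\mathbb R^d. \tag{5}
$$

### A.2 Omitted proofs

#### A.2.1 Proof of Lemma 3.1

We drop the index $t$. If $b=0$, all entries have the same cost. Then $\iota$ is independent of $z,z'$, the expectation is zero, and we take $\alpha=\underline\alpha$.

Now let $b\ne0$ and $\beta<\infty$, and condition on $\delta$. Put

$$
W(\delta)=\sum_{x\in B}e^{-\beta[(1-\delta)u(x)+\delta u(\pi(0))]},\qquad r=\frac{W(\delta)}{W(\delta_0)},\qquad\sigma=\frac{\beta\delta\|b\|}{2d}.
$$

Since $|u(x)-u(\pi(0))|\le1$, we have $|\ln r|\le\beta(\delta-\delta_0)$.

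Let $Z=b^\top z/\|b\|$ and $Z'=b^\top z'/\|b\|$. By (3), the probability that $\iota=1$ given $z,z'$ is $F(\sigma Z,\sigma Z')$, where

$$
F(s,s')=\frac1{1+re^{-s}+re^{-s'}},\qquad \partial_s\partial_{s'}F=\frac{2r^2e^{-s-s'}}{(1+re^{-s}+re^{-s'})^3}\in[0,1].
$$

Rotational symmetry gives $\mathbb E[z\mid Z]=Zb/\|b\|$, and likewise for the independent vector $z'$. Thus

$$
\mathbb E[\iota\,zz'^\top\mid\delta]=h_\delta\,\frac{bb^\top}{\|b\|^2},\qquad h_\delta=\mathbb E[F(\sigma Z,\sigma Z')ZZ']\le1 .
$$

Averaging over the independent signs of $Z$ and $Z'$ yields

$$
h_\delta=\frac14\,\mathbb E\Big[|ZZ'|\int_{-\sigma|Z|}^{\sigma|Z|}\int_{-\sigma|Z'|}^{\sigma|Z'|}\partial_s\partial_{s'}F\,ds'\,ds\Big]. \tag{6}
$$

Hence $0\le h_\delta\le\min\{\sigma^2,1\}$. The claimed identity holds with $\alpha=\sum_\delta h_\delta/(J\|b\|^2)$, and

$$
\alpha\le\min\{\beta^2,\|b\|^{-2}\}. \tag{7}
$$

For the lower bound we choose one scale. If $\beta\delta_0\ge1$, take $\delta=\delta_0$, so that $r=1$. Otherwise take the largest available $\delta$ with $\beta\delta\le1$. Since $\beta\ge1$, both cases give $\beta\delta\ge1/2$ and $r\in[e^{-1},e]$. Therefore

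$$
\sigma\ge\sigma_0:=\frac{\|b\|}{4d},\qquad\text{and}\qquad \partial_s\partial_{s'}F\ge c_0:=\frac{2e^{-4}}{(1+2e^2)^3}\quad\text{on }[-1,1]^2 .
$$

By (1), $\sigma_0\le1$. Restrict the integral in (6) to the rectangle defined by $\sigma_0$. Since $\mathbb EZ^2=\mathbb EZ'^2=1/d$, we obtain

$$
h_\delta\ge\frac{c_0\sigma_0^2}{d^2}=\frac{c_0\|b\|^2}{16d^4}.
$$

The other scales contribute nonnegative amounts, so $\alpha\ge\underline\alpha$.

The choice probabilities for $\beta=\infty$ are the limits of those for finite $\beta$. By bounded convergence, the identity, the lower bound and (7) hold in that case too.

Finally, (1), (7) and Assumption 3.2 give $\alpha\le4\kappa^2\min\{\beta,1/\rho\}^2\le4\kappa^2L^2$. ∎

#### A.2.2 Proof of Lemma 3.2

By (F2) and Lemma 3.1,

$$
\|G_t\|\le1,\qquad\mathbb E_tG_t=\alpha_t\Lambda_{b_t}^\top\Lambda_{b_t}. \tag{8}
$$

*Step 1: prediction errors increase the potential.* Suppose $H_t\succ0$. Put

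$$
U_t=\frac{\Psi_tH_t^{-1/2}}{\sqrt{D_t}},\qquad Y_t=U_t^\top G_tU_t .
$$

Then $\|U_t\|_F=1$ and $U_tU_t^\top=P_t$. The matrix $Y_t$ is symmetric, with $\|Y_t\|_F\le1$ and $\operatorname{tr}Y_t=\operatorname{tr}(G_tP_t)\in[-1,1]$. The update reads

$$
H_{t+1}=H_t^{1/2}(I+\eta Y_t)H_t^{1/2}. \tag{9}
$$

Since $\eta\le1/2$, we get $\frac12H_t\preceq H_{t+1}\preceq\frac32H_t$. By induction every $H_t$ is positive definite, and all expectations below are finite.

Apply $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to the eigenvalues of $\eta Y_t$. This gives

$$
\ln\det H_{t+1}-\ln\det H_t\ge\eta\operatorname{tr}(G_tP_t)-\eta^2. \tag{10}
$$

Take expectations, use (8) and (5), and sum over $t$:

$$
\mathbb E\ln\det H_{T+1}\ge\frac{\eta\underline\alpha}{p+1}\sum_{t=1}^T\mathbb E\operatorname{dist}(b_t,V_t)^2-\eta^2T. \tag{11}
$$

*Step 2: the state barely grows along the true objectives.* Let $e_1,\ldots,e_p$ be the standard basis of $\mathbb R^p$, and define

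$$
\omega=(\theta_1,e_1)\wedge\cdots\wedge(\theta_p,e_p),\qquad S_t=\omega^\top H_t\omega,\qquad \xi_t=\Psi_t\omega .
$$

By (F2), $S_1\le2^p$. By (F1),

$$
\xi_t=(A_t\theta_1,\lambda e_1)\wedge\cdots\wedge(A_t\theta_p,\lambda e_p).
$$

The minor on the last $p$ rows equals $\lambda^p$. Also $\xi_t=\sqrt{D_t}\,U_tH_t^{1/2}\omega$. Together these give

$$
\lambda^{2p}\le\|\xi_t\|^2\le D_tS_t. \tag{12}
$$

The vector $(b_t,\lambda w_t)$ is the $w_t$-weighted sum of the factors of $\xi_t$. By (F3) and (F2),

$$
\|\Lambda_{b_t}\xi_t\|=\|(0,\lambda w_t)\wedge\xi_t\|\le\lambda\|\xi_t\|.
$$

Our choice of $\lambda$ ensures $\alpha_t\lambda^2\le1/T$. Using (8) and (12),

$$
\mathbb E_tS_{t+1}=S_t+\frac{\eta\alpha_t}{D_t}\|\Lambda_{b_t}\xi_t\|^2\le\Big(1+\frac\eta T\Big)S_t. \tag{13}
$$

Hence $\mathbb ES_t\le e^{1/2}2^p\le2^{p+1}$ for all $t\le T$.

*Step 3: the potential is bounded.* By (12), $1/D_t\le S_t\lambda^{-2p}$. By (F1) and (1), $\|\Psi_t\|^2\le d^p$. Summing the updates gives

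$$
\mathbb E\|H_{T+1}\|\le1+\eta\Big(\frac d{\lambda^2}\Big)^p\sum_{t=1}^T\mathbb ES_t\le1+T\Big(\frac{2d}{\lambda^2}\Big)^p=e^\ell .
$$

By Jensen's inequality, $\mathbb E\ln\det H_{T+1}\le N\ln\mathbb E\|H_{T+1}\|\le N\ell$. Combining this with (11),

$$
\frac{\underline\alpha}{p+1}\sum_{t=1}^T\mathbb E\operatorname{dist}(b_t,V_t)^2\le\frac{N\ell}\eta+\eta T. \tag{14}
$$

When $T\ge4N\ell$ we have $\eta=\sqrt{N\ell/T}$, and the lemma follows. ∎

#### A.2.3 Proof of Lemma 3.3

The claim is trivial if $\varepsilon=1$. Otherwise drop the index $t$. Let $c=\theta w$, which belongs to $\Theta$ by convexity. Let $v$ be the projection of $b=Ac$ onto $V$, and let $\Delta=\|b-v\|$.

Since $\|v\|\le\sqrt d$, some $g\in\mathcal G$ satisfies $\|Ac-g\|\le\Delta+\varepsilon/\kappa$. The same bound holds for $\|Ac_g-g\|$ by the definition of $c_g$. Thus $\|A(c-c_g)\|\le2(\Delta+\varepsilon/\kappa)$.

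Let $x^*$ minimize $u$. Optimality of $x_g$ for $c_g$ gives

$$
\begin{aligned}
u(x_g)-u(x^*)&\le(c-c_g)^\top\big(\phi(x_g)-\phi(x^*)\big)\\
&=\big(A(c-c_g)\big)^\top\big(a(x_g)-a(x^*)\big)\le4\kappa\Delta+4\varepsilon .
\end{aligned}
$$

By (1), the function $v^\top a(x)$ is uniformly within $\kappa\Delta$ of $u(x)-u(x_0)$. Its range is therefore at most $1+2\kappa\Delta$. It depends only on the projection of $a(x)$ onto $V$, so (4) applies and gives

$$
\min_{x\in B}u(x)\le u(x_g)+2\kappa\Delta+\varepsilon(1+2\kappa\Delta)\le u(x_g)+4\kappa\Delta+\varepsilon .
$$

Adding the two bounds proves the lemma. ∎

#### A.2.4 Proof of Theorem 3.1 and Remark 3.2

We have

$$
N\le(d+1)^p,\qquad \ell\le C_p\ln(d\kappa LT),\qquad J=O(\ln T),\qquad K^{-2/(p-1)}\le\varepsilon\le C_pK^{-2/(p-1)}.
$$

If $T<4N\ell$, then $R_T\le T\le(4N\ell)^{1/4}T^{3/4}$, which is within the stated bound.

Now let $T\ge4N\ell$. An entry of the first kind costs at most $\delta_0\le1/T$ more than its base decision. Lemma 3.3, the Cauchy–Schwarz inequality and Lemma 3.2 give

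$$
\mathbb ER_T\le1+5\varepsilon T+8\kappa\sum_{t=1}^T\mathbb E\operatorname{dist}(b_t,V_t)\le1+5\varepsilon T+8\kappa\sqrt{\frac{2(p+1)}{\underline\alpha}}\,(N\ell)^{1/4}T^{3/4}.
$$

Substituting $\underline\alpha=c_0/(16d^4J)$ proves the regret bound.

The matrices in (2) and in the update have size at most $C_pd^{p+1}$ in each dimension. Since $\varepsilon^{-p}\le K^4$, the grid has at most $C_p(\kappa\sqrt d)^pK^4$ points. The kernel takes $C_p(|\mathcal G|+K^{O(1)})$ operations. This proves the operation count.

For Remark 3.2, consider a round with an arbitrary selection. By (10), the potential falls by at most $\eta+\eta^2$. By (9), $S_{t+1}\le(1+\eta)S_t$.

Let $Q_t\le Q$ count such rounds before round $t$. Then $(1+\eta)^{-Q_t}S_t$ obeys the growth bound (13) in every round. Hence $\mathbb ES_t\le e^{\eta Q}2^{p+1}$, and Step 3 holds with $\ell+\eta Q$ in place of $\ell$.

It follows that (14), summed over the remaining rounds, holds with $(N+1)Q$ added to its right side. The arbitrary rounds themselves cost at most $Q$. The regret bound therefore grows by at most $Q+8\kappa\sqrt{(p+1)(N+1)QT/\underline\alpha}$, which has the stated order because we may assume $Q\le T$. ∎

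#### A.2.5 Proof of Theorem 4.1

The reference decisions $0,e_1/2,\ldots,e_d/2$ give $\kappa=1$. We identify each lottery with its mean. In both parts we bound the regret on a random instance, which implies the bound for some fixed instance.

*(a)* This is the usual covering argument for approximating a sphere. Let $\theta_l=e_l$, and draw each $w_t$ independently and uniformly from $\mathscr W_p$. View $w$ as a vector of $\mathbb R^d$ and put $\hat w=w/\|w\|$. For $\|x\|\le1/2$, the excess cost is

$$
\|w\|\Big(\hat w^\top x+\frac12\Big)\ge\frac{\|2x+\hat w\|^2}{4\sqrt p}.
$$

We have $w=\hat w/(\mathbf 1^\top\hat w)$ and $\mathbf 1^\top\hat w\ge1$, so $w$ is a $(1+\sqrt p)$-Lipschitz function of $\hat w$. For fixed $x$, the set of $w$ with $\|2x+\hat w\|\le r$ thus has diameter at most $2(1+\sqrt p)r$. Its probability is at most $C_pr^{p-1}$.

Choose $r$ with $KC_pr^{p-1}=1/2$. The menu is independent of $w_t$. With probability at least $1/2$, every entry therefore has excess cost at least $r^2/(4\sqrt p)$. Summing over rounds proves (a).

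*(b)* Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and let $\Delta=T^{-1/4}/2$. Set $\theta_1=\Delta v$ and $\theta_2=\cdots=\theta_p=-\Delta v$. Let each $w_t$ be $e_1$ or $e_2$ according to an independent fair coin.

Fix $v$ and a menu $x_1,\ldots,x_k$. Put $a_j=v^\top x_j\in[-1/2,1/2]$ and $q_j(s)=e^{sa_j}/\sum_ie^{sa_i}$. Entry $j$ is selected with probability

$$
\bar q_j=\tfrac12\big(q_j(\Delta)+q_j(-\Delta)\big).
$$

We have $q_j''=q_j[(a_j-\bar a)^2-\operatorname{Var}(a)]$, where the mean and variance are taken under $q(s)$. Hence $|q_j''(s)|\le q_j(s)\le2/k$ for $|s|\le1/2$. Taylor's theorem gives $|\bar q_j-1/k|\le\Delta^2/k$. Therefore

$$
\mathrm{KL}(\bar q\,\|\,\text{uniform})\le k\sum_j(\bar q_j-1/k)^2\le\Delta^4 .
$$

Compare the true process with a null process in which every selection is uniform. By the chain rule, the two joint laws of $v$, the menus and the selections have divergence at most $T\Delta^4=1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$.

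Under the null process, $M_t$ is independent of $v$. By Hoeffding's inequality, the probability that some entry has $|v^\top x|>1/4$ is at most $2Ke^{-d/8}\le1/4$. Under the true process this probability is at most $1/2$.

When no such entry exists, the regret of the round is at least $\Delta/2-\Delta/4$. Hence $\mathbb ER_T\ge T\Delta/8=T^{3/4}/16$. ∎

#### A.2.6 Proof of Proposition 4.1

Let $\varepsilon=K^{-1/p}$. Take a set $\mathcal N\subset\Theta^p$ of size at most $(3/\varepsilon)^{pd}$ that approximates every parameter within $\varepsilon$ in each column. Take an $\varepsilon$-net $\mathcal W$ of $\mathscr W_p$ in the $\ell_1$ norm, with $|\mathcal W|\le C_p\varepsilon^{1-p}$. In round $t$, take a finite $X'_t\subset X_t$ whose features form an $\varepsilon$-net of $\phi_t(X_t)$.

Give each $\theta'\in\mathcal N$ an initial mass of $1$. For a list $M$ of $K$ points of $X'_t$ and a point $y\in X'_t$, say that $\theta'$ *objects* to $(M,y)$ if, for some $w'\in\mathcal W$, the point $y$ is strictly cheaper than every entry of $M$ under the cost vector $\theta'w'$.

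Suppose $y$ and the entries of $M$ are drawn independently from any one distribution. By symmetry, a fixed cost makes $y$ strictly cheapest with probability at most $1/(K+1)$. The expected fraction of objecting mass is then at most $|\mathcal W|/K$. By the minimax theorem, one distribution over lists achieves this bound for every $y\in X_t'$.

The learner draws $M_t$ from that distribution. It rounds $y_t$ to the point $y'_t\in X'_t$ with the nearest features, and doubles the mass of every $\theta'$ that objects to $(M_t,y_t')$. The expected final total mass is at most $|\mathcal N|(1+|\mathcal W|/K)^T$.

Let $\theta'$ approximate the true $\theta$, and let $w'$ approximate $w_t$. Then $\|\theta'w'-\theta w_t\|\le2\varepsilon$. If the regret of round $t$ exceeds $3\varepsilon$, then $u_t(x)-u_t(y_t')>2\varepsilon$ for all $x\in M_t$, so $\theta'$ objects.

If there are $n_0$ such rounds, the final total mass is thus at least $2^{n_0}$. Jensen's inequality gives

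$$
\mathbb En_0\le\log_2|\mathcal N|+2T|\mathcal W|/K .
$$

The claim follows from $R_T\le3\varepsilon T+n_0$ and $|\mathcal W|/K\le C_p\varepsilon$. ∎

#### A.2.7 Proof of Theorem 4.2

*The objectives.* Represent $\mathbb Z_q$ by $\{0,\ldots,q-1\}$. Draw the secret $s$ and put $\tilde s=(-s,1)$. For $g\in\{0,\ldots,q-1\}^{m+1}$, let $h(g)=\tilde s^\top g$, computed over the integers. Then $|h(g)|\le R:=mq^2$.

Set $d=(m+1)(m+2)$ and $Z=4(m+1)^2q^3$. Define

$$
\psi(g)=\frac{(g,\ g\otimes g)}Z,\qquad\theta_1=\frac{(-2R\tilde s,\ \tilde s\otimes\tilde s)}Z,\qquad\theta_2=\frac{(2R\tilde s,\ \tilde s\otimes\tilde s)}Z .
$$

Both $\|g\|$ and $\|\tilde s\|$ are at most $q\sqrt{m+1}$. Hence $\|\psi(g)\|\le1/2$ and $\|\theta_l\|\le1$. Assumption 2.1 holds with $\Theta$ the unit ball. Choose $a$, depending only on the polynomial bound on $q$, such that $4Z^2\le d^a$ for all large $m$.

*The rounds.* In round $t$, draw $4K$ fresh samples $g_1,\ldots,g_{4K}$ as in Assumption 4.1, and a uniform index $j_t\in[4K]$. Add $\lfloor q/2\rfloor$ modulo $q$ to the last coordinate of $g_{j_t}$. Let

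$$
X_t=\operatorname{conv}\{\psi(g_1),\ldots,\psi(g_{4K})\},\qquad\tau=h(g_{j_t}),\qquad w_t=\Big(\frac{1+\tau/R}2,\ \frac{1-\tau/R}2\Big).
$$

Then $w_t\in\mathscr W_2$, and

$$
u_t(\psi(g))=\frac{h(g)^2-2\tau h(g)}{Z^2}=\frac{(h(g)-\tau)^2-\tau^2}{Z^2}.
$$

For $j\ne j_t$, the integer $h(g_j)$ is within $q/16$ of $q\mathbb Z$. The integer $\tau$ is within $q/16$ of $\lfloor q/2\rfloor+q\mathbb Z$. Since $\lfloor q/2\rfloor>q/8$, these integers differ.

Thus $y_t=\psi(g_{j_t})$ is the unique optimum, and every other listed point costs at least $Z^{-2}$ more. In particular $\rho_t\ge d^{-a}$.

*The reduction.* Write each menu entry as a convex combination of the listed points. This can be done by linear programming, without using $j_t$. Call round $t$ a *hit* if some entry puts weight greater than $1/2$ on the index $j_t$. A round that is not a hit has regret at least $1/(2Z^2)$.

Consider a distinguisher that receives $4KT$ challenge samples. It draws the indices $j_t$, performs the shifts, and runs the learner on the resulting polytopes. As feedback it supplies $\psi(g_{j_t})$. None of this requires $s$. It accepts if a uniformly chosen round is a hit. It rejects if the learner exceeds its time bound or returns an invalid menu by that round.

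If the challenge samples are uniform, they remain uniform after the shift. The learner's view when it forms $M_t$ is then independent of $j_t$. Each entry puts weight greater than $1/2$ on at most one index, so the acceptance probability is at most $K/(4K)=1/4$.

If the samples come from the secret $s$, the simulation is exactly the random instance above. The distinguisher runs in time polynomial in $m$. By Assumption 4.1, its acceptance probability is therefore at most $1/2$ for all large $m$. In expectation at least half of the rounds are not hits, and

$$
\mathbb ER_T\ge\frac T{4Z^2}\ge\frac T{d^{\,a}} .
$$

The instance is drawn independently of the learner, so some fixed realization of it satisfies the same bound. ∎

### A.3 Omitted examples

We verify the claims made after Assumption 3.1, dropping the index $t$.

**Arbitrary features.** Fix $x_0\in X$. Among the vectors $\phi(x)-\phi(x_0)$, choose a basis of their span with maximal volume. By Cramer's rule, every such vector has coefficients in $[-1,1]$ in this basis. If the basis has fewer than $d$ elements, pad the reference decisions with copies of $x_0$. This gives $\kappa=\sqrt d$.

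**Linear objectives.** Awerbuch and Kleinberg (2008) show how to choose, from a compact set spanning $\mathbb R^d$, a basis in which every point of the set has coefficients in $[-2,2]$. Their method takes polynomial time and $O(d^2\log d)$ linear optimizations. Applied within the span of $\phi(X)-\phi(x_0)$, it gives $\kappa=2\sqrt d$.

**Convex quadratic objectives.** Let $X\subset\mathbb R^n$ be convex. Let $\phi$ list the suitably scaled monomials of degrees one and two, so that $d=n(n+3)/2$. Let $\Theta$ consist of the coefficient vectors of convex quadratics in the unit ball. Both oracles are then convex programs.

The previous construction gives $x_0,\ldots,x_n\in X$ such that every $x\in X$ equals $\sum_is_ix_i$, with $\sum_is_i=1$ and $\sum_i|s_i|\le4n+1$. Every polynomial $f$ of degree at most two satisfies

$$
f(x)=\sum_is_i(2s_i-1)f(x_i)+\sum_{i<j}4s_is_j\,f\Big(\frac{x_i+x_j}2\Big).
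$$

These coefficients sum to $1$, and their absolute values sum to at most $3(4n+1)^2$. The points $x_i$ and their pairwise midpoints are therefore $d+1$ reference decisions with $\kappa=O(n^2)=O(d)$.
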